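# An Exact Condition for the Phase Transitions of the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

At which values of $\beta$ does the optimum of the Information Bottleneck (IB) change non-smoothly, and how many such values can there be? Wu and Fischer (2020) proposed the second-variation equation $G[p^*_\beta]=\beta$ and conjectured that there are at most $|\mathcal Y|-1$ transitions. For strictly positive distributions on finite alphabets, we replace $G$ by a smaller threshold $\Gamma$, a ratio of divergences to the nearest learned posterior. Every phase transition solves $\Gamma[p^*_\beta]=\beta$, and so does every root of $G[p^*_\beta]=\beta$. Outside a closed set of distributions of measure zero, the roots of the new equation are exactly the phase transitions. Each is then the birth, death or exchange of a single cluster, and the equation $G[p^*_\beta]=\beta$ has no root at all. Finally, the number of transitions is always finite, but it is at least $2^{|\mathcal X|}-|\mathcal X|-1$ on an open set of distributions, even with two classes.

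## 1 Introduction

Given an input $X$ and a target $Y$, the Information Bottleneck (Tishby et al., 2000) chooses a representation $Z$, with $Z-X-Y$ a Markov chain, to minimize

$$\mathrm{IB}_\beta[p(z|x)]=I(X;Z)-\beta I(Y;Z).\tag{1}$$

As $\beta$ grows, the optimal $I(Y;Z)$ shows kinks and sometimes jumps. Wu and Fischer (2020) modelled these phase transitions as the points where the optimal encoder is about to become a saddle. Their main theorem identifies such points with the roots of $G[p^*_\beta]=\beta$, where $G$ is a ratio of second variations.

**Motivation.** A second variation compares an encoder only with small relative perturbations of itself. It cannot see a new cluster that enters with zero mass, far from the existing ones. For the first transition this defect is known, and the correct threshold is the inverse of a strong data processing constant (Anantharam et al., 2013; Ngampruetikorn and Schwab, 2021). This leaves three questions. What is the correct threshold for the later transitions? How often does the second variation find one? Does the number of classes limit how many there are?

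**Contributions.** We answer these questions for all finite alphabet sizes.

- We define a threshold $\Gamma$ whose equation holds at every phase transition. For almost every distribution it holds nowhere else, while the second-variation equation holds nowhere (Section 3).
- For almost every distribution, we classify all transitions and compute the size of each kink or jump (Section 4).
- We prove that the number of transitions is finite and can be exponential in $|\mathcal X|$ for binary $Y$. We also disprove the conjectured bound $|\mathcal Y|-1$ under Wu and Fischer's own definition (Section 5).

## 2 Related Work

Second-order analyses of IB bifurcations include Parker et al. (2010), Gedeon et al. (2012) and Wu and Fischer (2020). Chechik et al. (2005) solve the Gaussian case. Wu et al. (2019) study the onset of learning. Ngampruetikorn and Schwab (2021) show that the onset requires perturbations that enlarge the support of $Z$, and they compute its kink perturbatively. A recent preprint (arXiv:2612.40972) treats the first transition for Bregman losses. Our Theorems 1 and 2 extend the picture of the onset to every transition.

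The possible mechanisms have been described before. Rose (1994) distinguishes splitting from growth out of zero mass in rate-distortion theory. Agmon (2023) discusses vanishing, merging and support-switching bifurcations of the IB, and argues for piecewise analyticity from a conjectured non-singularity. We prove that the optimal value is piecewise analytic, and that splitting and merging almost never occur at the global optimum.

Our dual description is classical. It combines the convex envelope of Witsenhausen and Wyner (1975), the rate-distortion form of Harremoës and Tishby (2007), and the optimality condition for mixtures of Lindsay (1983). Polyanskiy and Sellke (2025) and Gupta and Mukherjee (2026) prove generic nondegeneracy results for Gaussian mixtures with a fixed kernel. That corresponds to one value of $\beta$. We must control all $\beta$ at once, which requires exceptional sets of codimension two.

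Piran et al. (2020) show numerically that a binary label can give several critical points. Exponentially long solution paths are known for complementary pivoting (Murty, 1978), support vector machines (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012). Our lower bound borrows their idea of doubling the path with each new variable.

## 3 An exact formula for IB phase transitions

### 3.1 Definitions

Let $|\mathcal X|=n\ge2$ and $|\mathcal Y|=m\ge2$. Let $\mathcal P$ be the set of strictly positive joint distributions, which has dimension $nm-1$. We write its elements as $P=(p,W)$, where $p$ is the law of $X$ and the channel $W$ has rows $W_x=p(\cdot|x)$. Logarithms are natural.

An encoder may use any finite number of letters, and letters of probability zero are dropped. A letter $z$ has posterior $q_z=p(\cdot|z)$ on $\mathcal X$ and prediction $q_zW$ on $\mathcal Y$. Let $F(\beta)$ be the minimum of (1) for $\beta>0$, and let $p^*_\beta$ be an optimal encoder with the fewest letters. It has at most $n$ letters (Appendix A), so any fixed alphabet with $|\mathcal Z|\ge n$ gives the same minimum.

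**Definition 1 (IB phase transition).** A phase transition is a value $\beta>0$ at which $F$ is not real-analytic.

The function $F$ is concave, and $-F'(\beta)$ is the optimal $I(Y;Z)$ wherever the derivative exists. Definition 1 therefore covers all kinks and jumps of $I(Y;Z)$. If $X$ and $Y$ are dependent, there is at least one transition, since $F=0$ on $(0,1]$ and $F<0$ for large $\beta$.

**Definition 2 (Nearest-posterior threshold).** For an encoder with posteriors $q_z$, let

$$\Gamma[p(z|x)]=\inf_q\ \frac{\min_z \mathrm{KL}(q\,\|\,q_z)}{\min_z \mathrm{KL}(qW\,\|\,q_zW)},\tag{2}$$

where $q$ ranges over distributions on $\mathcal X$.

In this notation, the threshold of Wu and Fischer is

$$G[p(z|x)]=\inf_{r(X,Z):\ \mathbb E[r|X]=0}\ \frac{\mathbb E\,\mathrm{Var}(r\mid Z)}{\mathbb E\,\mathrm{Var}\big(\mathbb E[r|Y,Z]\mid Z\big)}.\tag{3}$$

Both infima are restricted to positive denominators, and $\inf\emptyset=\infty$. Let $\rho(q)$ be the maximal correlation of the joint law $q_xW_{xy}$, and let $\rho_r=\max_z\rho(q_z)$. The algorithm of Wu and Fischer evaluates $\rho_r^{-2}$ in place of $G$.

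### 3.2 The condition

The three thresholds are ordered as follows (proof in Appendix B).

**Lemma 1.** Every encoder that is optimal at $\beta$ satisfies $\beta\le\Gamma\le\rho_r^{-2}\le G$.

Our main result is that the smallest one locates the transitions.

**Theorem 1.** Consider the equation

$$\Gamma[p^*_\beta]=\beta,\tag{4}$$

whose validity does not depend on the choice of $p^*_\beta$. There is a closed set $\mathcal E\subset\mathcal P$ of Lebesgue measure zero such that the following hold.

1. For every $P\in\mathcal P$, every phase transition is a root of (4). So is every $\beta$ at which some optimal encoder has $G=\beta$.
2. For $P\notin\mathcal E$, the phase transitions are exactly the roots of (4).
3. For $P\notin\mathcal E$, every optimal encoder at every $\beta>0$ satisfies $G\ge\rho_r^{-2}>\beta$.

The proof is completed in Appendix F. Part 3 does not contradict the theorem of Wu and Fischer, which concerns transitions defined through the second variation. It shows that, for almost every distribution, no kink or jump of the global optimum is of that kind. It gives no lower bound on $G-\beta$, so approximate numerical agreement remains possible.

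## 4 Understanding the exact formula

### 4.1 What happens at a root

For the trivial encoder, $1/\Gamma$ is the strong data processing constant $\sup_{q\ne p}\mathrm{KL}(qW\|pW)/\mathrm{KL}(q\|p)$, so (4) recovers the known onset of learning. At later transitions, the minimizer in (2) is the cluster that enters or leaves.

**Theorem 2.** Let $P\notin\mathcal E$, let $\beta_c$ be a root of (4), and let $q_1,\dots,q_k$ be the posteriors of $p^*_{\beta_c}$. The infimum in (2) is attained at a unique $q_0$, and one of the following holds.

1. **Birth or death.** If $q_0\notin\mathrm{span}(q_1,\dots,q_k)$, then $p^*_\beta$ has $k$ letters on one side of $\beta_c$ and $k+1$ on the other. As $\beta\to\beta_c$, the extra posterior tends to $q_0$ and its mass vanishes linearly. The optimal $I(Y;Z)$ is continuous, and its derivative jumps.
2. **Exchange.** If $q_0\in\mathrm{span}(q_1,\dots,q_k)$, then $p^*_\beta$ has $k$ letters on both sides. At $\beta_c$, one $q_i$ is exchanged with $q_0$, and the optimal $I(Y;Z)$ jumps.

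The proof is in Appendix F, where (12) and (13) give the sizes of the jumps.

### 4.2 Why clusters do not split

Informally, the optimal posteriors are global minima of a potential $\psi\ge0$, and $G=\beta$ requires one of these minima to be flat to second order in some direction. At a minimum, the cubic term in that direction must then vanish too. This is Landau's classical obstruction to continuous transitions: there are two conditions, and only $\beta$ can be tuned.

The difficulty is to prove that these two conditions are independent of each other and of those imposed by the other clusters, when only the finitely many entries of $P$ can vary. Appendix D shows that a dependence would force the clusters involved onto a line in log-odds coordinates. Two counts of zeros on that line then contradict each other.

## 5 The number of phase transitions

**Theorem 3.** Let $n,m\ge2$.

1. The number of phase transitions of $P\in\mathcal P$ is bounded by a constant depending only on $n$ and $m$. For $P\notin\mathcal E$ it is at most $2^{O(n^2(n+m)^2)}$.
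2. On a nonempty open subset of $\mathcal P$ there are at least $2^n-n-1$ phase transitions.
3. For every $k$ there is a positive distribution with $|\mathcal X|=2k$ and $|\mathcal Y|=3$ for which $G=\beta$ holds at an optimal encoder for at least $k$ values of $\beta$.

The proof is in Appendix G. Part 2 disproves the bound $|\mathcal Y|-1$ for kinks and jumps, and part 3 disproves it for the roots of $G=\beta$.

In the construction for part 2, each input is much rarer than the one before. A rare input has its own cluster only while the clusters of the more common inputs explain it poorly. It is therefore learned and forgotten many times as $\beta$ increases.

## 6 Conclusion

For almost every finite distribution, the single equation $\Gamma[p^*_\beta]=\beta$ gives all IB phase transitions. They arise from competition with a distant cluster, and their number is not controlled by the number of classes.

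These results concern global optima over unrestricted encoders, for positive distributions on finite alphabets. On $\mathcal E$ we prove only that (4) is necessary. We do not claim that (4) can be solved efficiently, and the IB itself is NP-hard (Bruno and Vaccaro, 2026). The gap between the two bounds in Theorem 3 remains open.

# Appendix

## A The dual description of optimal encoders

For $\theta\in\mathbb R^{m-1}$ put $\theta_m=0$, and use the same convention for tangent vectors. Let $\Lambda(\theta)=\log\sum_ye^{\theta_y}$ and $s(\theta)_y=e^{\theta_y-\Lambda(\theta)}$. Define

$$K_x(\theta)=e^{-\beta\,\mathrm{KL}(W_x\|s(\theta))}=e^{\beta\left(H(W_x)+\langle W_x,\theta\rangle-\Lambda(\theta)\right)}.$$

As a function of $s$, this extends by zero to the boundary of the simplex, continuously in $(s,\beta,W)$. For $a\in\mathbb R^n$, put

$$c_x=e^{a_x},\qquad D(\theta)=\sum_xc_xK_x(\theta),\qquad q(\theta)_x=\frac{c_xK_x(\theta)}{D(\theta)}.$$

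These objects do not involve $p$. They depend only on $\omega=(a,\beta,W)$, which ranges over a space of dimension $nm+1$.

Suppose $D\le1$ everywhere. A point $\theta$ with $D(\theta)=1$ is a *contact*, and $q(\theta)$ is its posterior. A contact is *degenerate* if $\nabla^2D(\theta)$ is singular. We call $a$ a *certificate* for $(\beta,P)$ if $D\le1$ and $p$ is a convex combination of contact posteriors.

Differentiation gives

$$\partial_y\log D=\beta\big((q(\theta)W)_y-s(\theta)_y\big),\tag{5}$$

$$\nabla^2\log D\,[v,v]=\beta^2\,\mathrm{Var}_{x\sim q(\theta)}\langle W_x,v\rangle-\beta\,\mathrm{Var}_{y\sim s(\theta)}v_y.\tag{6}$$

By (5), a contact satisfies $q(\theta)W=s(\theta)$. Distinct contacts thus have distinct posteriors and distinct predictions. By (6), a contact also satisfies

$$\beta\rho(q(\theta))^2\le1,\quad\text{with equality exactly when it is degenerate.}\tag{7}$$

**Lemma 2.**

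1. Each $(\beta,P)$ has a unique certificate $a$, and it is continuous in $\beta$.
2. There is a continuous function $\psi\ge0$, vanishing exactly at the contact posteriors, such that for every contact $\theta$ and every $q$,
$$\mathrm{KL}(q\|q(\theta))=\psi(q)+\beta\,\mathrm{KL}(qW\|s(\theta)).\tag{8}$$
3. $F(\beta)=\langle p,a\rangle+H(X)-\beta I(X;Y)$. An encoder is optimal exactly when all its posteriors are contact posteriors.

*Proof.* Let $C$ be the convex hull of the compact set $\{(K_x(\theta))_x:\theta\in\mathbb R^{m-1}\}\cup\{0\}$. The strictly concave function $\sum_xp_x\log L_x$ has a unique maximizer $L>0$ on $C$. Since $C$ varies continuously with $\beta$, so does $L$.

With $c_x=p_x/L_x$, the first-order condition for $L$ is $D\le1$. Write $L=\sum_j\mu_jK(\theta_j)$ with $\mu_j>0$ and $\sum_j\mu_j\le1$. Then $1=\sum_j\mu_jD(\theta_j)$. So the weights sum to one, each $\theta_j$ is a contact, and $p=\sum_j\mu_jq(\theta_j)$. Conversely, for any certificate, $(p_x/c_x)_x$ lies in $C$ and satisfies the first-order condition, so it equals $L$. This proves part 1.

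Define
$$\psi(q)=\sum_xq_x\log\frac{q_x}{c_x}+\beta\sum_xq_x\mathrm{KL}(W_x\|qW).$$
Since $\sum_xq_x\mathrm{KL}(W_x\|s)=\sum_xq_x\mathrm{KL}(W_x\|qW)+\mathrm{KL}(qW\|s)$, every $\theta$ satisfies
$$\mathrm{KL}(q\|q(\theta))-\log D(\theta)=\psi(q)+\beta\,\mathrm{KL}(qW\|s(\theta)).$$
This gives (8). Choosing $\theta$ with $s(\theta)=qW$ gives the rest of part 2.

Finally, every encoder satisfies
$$\sum_zp(z)\psi(q_z)=\mathrm{IB}_\beta-H(X)-\langle p,a\rangle+\beta I(X;Y).$$
Every convex decomposition of $p$ comes from an encoder by Bayes' rule, so the left side can be made zero. This proves part 3. ∎

The posteriors of $p^*_\beta$ are linearly independent. Otherwise we could shift the weights along a dependence until one vanished. In particular, $p^*_\beta$ has at most $n$ letters.

## B Proof of Lemma 1 and the meaning of the equation

Call $\beta$ *regular* if all contacts are nondegenerate and their number equals the number of letters of $p^*_\beta$. This does not depend on the choice of $p^*_\beta$.

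**Lemma 3.** $\Gamma[p^*_\beta]>\beta$ if and only if $\beta$ is regular.

*Proof of Lemmas 1 and 3.* If all rows of $W$ coincide, there is one contact, it is nondegenerate, and all three thresholds are infinite. Assume otherwise, so that every $\rho(q_z)>0$.

For an optimal encoder, minimizing (8) over its letters gives

$$\Gamma=\beta+\inf_q\frac{\psi(q)}{\min_z\mathrm{KL}(qW\|q_zW)}\ \ge\ \beta.\tag{9}$$

As $q\to q_z$, both minima in (2) are attained at $z$, and each divergence is $1+o(1)$ times half the corresponding $\chi^2$-divergence. The $\chi^2$ contraction coefficient at $q_z$ is $\rho(q_z)^2$. So the ratio in (2) has lower limit $\rho(q_z)^{-2}$ as $q\to q_z$, and $\Gamma\le\rho_r^{-2}$.

In (3), conditionally on $Z=z$, the variance in the denominator is at most $\rho(q_z)^2$ times the variance in the numerator. Hence $G\ge\rho_r^{-2}$, which proves Lemma 1.

Now take the encoder $p^*_\beta$. If it leaves a contact unused, that contact's posterior makes the infimum in (9) zero. If it uses a degenerate contact, then $\Gamma=\beta$ by (7) and Lemma 1.

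Conversely, suppose $\Gamma=\beta$, and take a convergent minimizing sequence in (9). The denominator is bounded, so $\psi$ vanishes at the limit, which is therefore a contact posterior. If this contact is used, say as $q_z$, then $\rho(q_z)^{-2}\le\beta$, and it is degenerate by (7). In either case $\beta$ is not regular. ∎

## C Analytic branches

Fix $(\beta,P)$ at which all contacts are nondegenerate. They form a compact discrete set, so there are finitely many, say $\theta_j$, with posteriors $q_j$.

For nearby $\omega$, the function $\log D$ is negative outside small balls around the $\theta_j$ and strictly concave inside them. Its maximum $M_j(\omega)$ on the $j$-th ball is analytic in $\omega$, by the implicit function theorem. As a function of $a$, $M_j$ touches from above the function $\log D(\theta)$ with $\theta$ frozen at the maximizer. Hence $\nabla_aM_j$ is the posterior at the maximizer, and at the base point

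$$\nabla_aM_j=q_j,\qquad \nabla_a^2M_j\succeq\mathrm{diag}(q_j)-q_jq_j^{T}.\tag{10}$$

**Lemma 4.** Suppose that $(q_j)_{j\in S}$ are linearly independent and that $p=\sum_{j\in S}\mu_jq_j$ with $\mu_j\ge0$. Then the system

$$M_j(a,\beta,W)=0\quad(j\in S),\qquad\sum_{j\in S}\mu_j\nabla_aM_j(a,\beta,W)=p\tag{11}$$

has a nonsingular Jacobian in $(a,\mu)$. It therefore has a locally unique solution $(a^S,\mu^S)$, analytic in $(\beta,P)$. The vector $a^S$ is the certificate wherever $\mu^S\ge0$ and $M_j(a^S,\beta,W)\le0$ for all $j\notin S$.

*Proof.* Let $Q$ have columns $q_j$, $j\in S$, and let $B=\sum_{j\in S}\mu_j\nabla_a^2M_j$. The Jacobian is $\begin{pmatrix}B&Q\\Q^T&0\end{pmatrix}$. By (10), $b^TBb>0$ for every nonconstant vector $b$, and so for every nonzero $b\in\ker Q^T$. Since $Q$ has full column rank, the Jacobian is nonsingular. The last claim is the definition of a certificate. ∎

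Write $F_S=\langle p,a^S\rangle+H(X)-\beta I(X;Y)$. When $S$ is the set used by $p^*_\beta$ and there is exactly one other contact $\theta_0$, define its *height*

$$h(\beta,P)=M_0\big(a^S(\beta,P),\beta,W\big).$$

It vanishes at the base point. A prime denotes $\partial/\partial\beta$.

## D An interpolation lemma

We use a standard consequence of Rolle's theorem. A nonzero function $\sum_if_i(\sigma)e^{b_i\sigma}$, with real polynomials $f_i$ and distinct real $b_i$, has fewer than $\sum_i(1+\deg f_i)$ real zeros, counted with multiplicity.

Fix $\omega$. Take finitely many smooth curves $\gamma_j$ in $\mathbb R^{m-1}$, with distinct points $\gamma_j(0)$, and integers $e_j\ge1$. Assume that

$$\nabla D(\gamma_j(t))=O(t^{e_j}),\qquad\text{and}\qquad\gamma_j'(0)\ne0\ \text{ if }e_j>1.$$

Let $\mathcal J=\prod_j\mathbb R[t]/(t^{e_j})$. Let $\pi$ be the algebra homomorphism that sends a smooth function $f$ to the truncated Taylor series of the functions $f\circ\gamma_j$. Let $U=\mathrm{span}\{K_x\}$, let $V$ be the $m$-dimensional space of affine functions of $\theta$, and let $UV$ be the span of their products.

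**Lemma 5.** If $\pi(U)$ has codimension at most two in $\mathcal J$, then $\pi(UV)=\mathcal J$.

The first step below is in the spirit of structure theorems for small products of linear codes (Mirandola and Zémor, 2015).

*Proof.* Suppose that a nonzero functional $\lambda$ on $\mathcal J$ annihilates $\pi(UV)$. Let $r_j\in\{0,\dots,e_j\}$ be least such that $\lambda$ annihilates the multiples of $t^{r_j}$ in the $j$-th factor. Put $r=\sum_jr_j\ge1$. Below, only indices with $r_j>0$ matter.

*Step 1: reduction to a line.* For $f\in V$, the functional $\lambda(\pi(f)\,\cdot)$ annihilates $\pi(U)$, so it lies in a space of dimension at most two. The kernel $V_0$ of $f\mapsto\lambda(\pi(f)\,\cdot)$ thus has dimension at least $m-2$. By the choice of the $r_j$,
$$V_0=\{f\in V:\ f(\gamma_j(t))=O(t^{r_j})\text{ for all }j\}.$$
The common zero set of $V_0$ is therefore nonempty. It is an affine subspace of dimension $m-1-\dim V_0\le1$, and $V_0$ contains every affine function that vanishes on it.

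Choose a line $\ell(\sigma)=\theta^*+\sigma v$, with $|v|=1$, containing this subspace. With $\sigma_j(t)=\langle v,\gamma_j(t)-\theta^*\rangle$, we obtain
$$\gamma_j(t)=\ell(\sigma_j(t))+O(t^{r_j}).$$
The numbers $\sigma_j(0)$ are distinct, and $\sigma_j'(0)\ne0$ if $r_j>1$. Changing variables from $t$ to $\sigma$ gives two facts.

- (a) $\lambda(\pi(f))$ is a fixed nontrivial linear combination of the $r$ numbers $(f\circ\ell)^{(i)}(\sigma_j(0))$, $0\le i<r_j$.
- (b) Every component of $(\nabla D)\circ\ell$ vanishes to order at least $r_j$ at $\sigma_j(0)$.

On the line, $K_x(\ell(\sigma))=\kappa_xe^{b_x\sigma}e^{-\beta\Lambda(\ell(\sigma))}$, with $\kappa_x>0$ and $b_x=\beta\langle W_x,v\rangle$. Let $d$ be the number of distinct $b_x$.

*Step 2: $r>2d$.* Up to a common positive factor, the restriction of $UV$ to $\ell$ is the $2d$-dimensional span of the functions $e^{b_x\sigma}$ and $\sigma e^{b_x\sigma}$. Its nonzero elements have fewer than $2d$ zeros. It therefore interpolates arbitrary Hermite data of total multiplicity at most $2d$. Since $\lambda$ annihilates $\pi(UV)$, fact (a) forces $r>2d$.

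*Step 3: $r<2d$.* Let $R_y=\sum_xc_xK_xW_{xy}-Ds_y$. Then $\partial_yD=\beta R_y$ for $y<m$, and $\sum_{y\le m}R_y=0$. By (b), every $R_y\circ\ell$, including $y=m$, vanishes to order at least $r_j$ at $\sigma_j(0)$.

Choose $y<m$ with $v_y\ne0$. Since $s_y=e^{\theta_y}s_m$, the restriction of $R_y-e^{\theta_y}R_m$ to $\ell$ is a positive function times
$$\sum_xc_x\kappa_xe^{b_x\sigma}\big(W_{xy}-e^{\theta_y^*+v_y\sigma}W_{xm}\big).$$
This exponential sum has at most $2d$ exponents. It is not identically zero, because it is positive when $v_y\sigma$ is sufficiently negative. It has at least $r$ zeros, so $r<2d$. This contradicts Step 2. ∎

A dot will denote the derivative along a variation of $\omega$, and $\dot D$ is taken at fixed $\theta$. When $\dot\beta=0$,
$$\dot D=\sum_xc_xK_x\Big(\dot a_x+\beta\,\dot H(W_x)+\beta\langle\dot W_x,\theta\rangle\Big).$$
The numbers $\dot a_x$ and $\dot W_{xy}$, $y<m$, are free. Hence **these variations produce every element of $UV$**.

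## E The exceptional set

We use the o-minimality of the real exponential field (Wilkie, 1996). A set is *definable* if it is described by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. All sets and maps below are of this kind. We need the following facts (van den Dries, 1998; van den Dries and Miller, 1994).

- A definable family of nonempty sets has a definable choice function.
- The domain of a definable map has a finite cylindrical decomposition into analytic cells, on each of which the map is analytic.
- Dimension does not increase under definable maps or closure. A definable family with a base of dimension $d$ and fibres of dimension at most $e$ has dimension at most $d+e$.
- A definable set with empty interior has less than full dimension, and so has measure zero.

**Lemma 6.** There is a closed null set $\mathcal E\subset\mathcal P$ such that, for all $P\notin\mathcal E$, all $\beta>0$ and every choice of $p^*_\beta$:

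1. every contact is nondegenerate;
2. $p^*_\beta$ leaves at most one contact unused;
3. if it leaves one unused, then $h'\ne0$.

*Proof.* We show that each statement fails on a definable set of $P$ of dimension at most $nm-2$. The closure of the union of these sets is then $\mathcal E$.

*Part 1.* For $k\le n$, let $\Omega_k$ be the set of $\omega$ such that $D\le1$, the contact posteriors span a space of dimension $k$, and some contact is degenerate. Definably choose contacts $\theta_1,\dots,\theta_k$ with independent posteriors and with $\theta_1$ degenerate, together with a unit vector $v\in\ker\nabla^2D(\theta_1)$. Split $\Omega_k$ into cells on which these choices are smooth, and fix a point of a cell.

Write $D_2$ and $D_3$ for the second and third derivatives of $D$ at $\theta_1$. Since $\theta_1$ is a maximum, $D_3[w,w,w]=0$ for all $w\in\ker D_2$. By polarization, $D_3[v,v,\cdot]$ vanishes on $\ker D_2$. So there is a vector $u$ with $D_2[u,\cdot]=-D_3[v,v,\cdot]$. The curve
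$$\gamma_1(t)=\theta_1+tv+\tfrac12t^2u$$
then satisfies $\nabla D(\gamma_1(t))=O(t^3)$. Take $e_1=3$, and for $j>1$ take $\gamma_j\equiv\theta_j$ and $e_j=1$. Then $\dim\mathcal J=k+2$, and $\dim\pi(U)\ge k$ because the posteriors are independent. By Lemma 5, the linear map $\dot\omega\mapsto\pi(\dot D)$ has rank $k+2$.

We claim that this map vanishes on the tangent space of the cell. Differentiating $D(\theta_j)=1$ along the cell gives $\dot D(\theta_j)=0$. Differentiating $\nabla D(\theta_1)=0$ and $D_2[v,v]=0$ gives, at $\theta_1$,
$$\nabla\dot D=-D_2[\dot\theta_1,\cdot],\qquad\nabla^2\dot D[v,v]=-D_3[v,v,\dot\theta_1].$$
Therefore
$$\tfrac{d}{dt}\dot D(\gamma_1(t))\big|_{0}=-D_2[\dot\theta_1,v]=0,\qquad\tfrac{d^2}{dt^2}\dot D(\gamma_1(t))\big|_{0}=-D_3[v,v,\dot\theta_1]-D_2[\dot\theta_1,u]=0.$$
This proves the claim, so $\dim\Omega_k\le nm+1-(k+2)$.

For given $\omega\in\Omega_k$, the laws $p$ that it certifies lie in an affine space of dimension $k-1$. The corresponding pairs $(p,W)$ thus form a set of dimension at most
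$$nm+1-(k+2)+(k-1)=nm-2.$$

*Part 2.* We may now assume that all contacts are nondegenerate. Let $\tilde\Omega_k$ be the set of $\omega$ such that $D\le1$, all contacts are nondegenerate, and there are at least $k+2$ of them, including $k$ with independent posteriors. Choose $k+2$ such contacts definably, and apply Lemma 5 with all $e_j=1$. As before, $\dim\tilde\Omega_k\le nm+1-(k+2)$.

If $p^*_\beta$ has $k$ letters and leaves two contacts unused, then $\omega\in\tilde\Omega_k$. Moreover, $p$ lies in one of finitely many simplices of dimension $k-1$ determined by $\omega$. The same count gives $nm-2$.

*Part 3.* We first show that $\partial_Ph\ne0$ at every base point where $h$ is defined. Apply Lemma 5 to the $k+1$ contacts, with all $e_j=1$. It gives a variation $(\dot a,\dot W)$, with $\dot\beta=0$, such that
$$\dot M_j=\dot D(\theta_j)=0\quad(j\in S),\qquad\dot M_0=1.$$
Set $\dot\mu=0$, and let $\dot p$ be the resulting derivative of $\sum_{j\in S}\mu_j\nabla_aM_j$. Its entries sum to zero, because each $\nabla_aM_j$ is a probability vector. This variation solves the linearization of (11). By Lemma 4, it is the derivative of the branch in the direction $(\dot p,\dot W)$, and so $\dot h=1$.

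The condition $h'=0$ is definable through the linearization of (11). Suppose that the set of $P$ for which it occurs had interior. On a smaller open set we could choose the offending $\beta(P)$, its certificate, its contacts and its weights smoothly. Local uniqueness in Lemma 4 would give $h(\beta(P),P)\equiv0$ near any point of this set. Then $\partial_Ph=-h'\,\partial_P\beta=0$, a contradiction. ∎

## F Proofs of Theorems 1 and 2

*Proof of Theorem 2.* By Lemmas 3 and 6, all contacts at $\beta_c$ are nondegenerate, exactly one contact $\theta_0$ is unused, and $h'\ne0$. By (9), its posterior $q_0$ is the unique minimizer in (2).

Let $S=\{1,\dots,k\}$ and $t=\beta-\beta_c$. On the side where $h't<0$ we have $h<0$, so $a^S$ is the certificate and $F=F_S$. We construct a second branch $T$ for the other side. In both cases, put $b=(a^T-a^S)'$ at $\beta_c$.

*Case 1: $q_0\notin\mathrm{span}(q_1,\dots,q_k)$.* Apply Lemma 4 to $T=S\cup\{0\}$, with $\mu_0=0$ at $\beta_c$. Differentiate (11) for $T$ and for $S$, and subtract:
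$$\langle q_j,b\rangle=0\quad(j\in S),\qquad\langle q_0,b\rangle=-h',\qquad Bb+\mu_0'q_0\in\mathrm{span}(q_1,\dots,q_k).$$
Thus $b\ne0$, and pairing the last relation with $b$ gives $\mu_0'h'=b^TBb>0$. So $\mu_0>0$ on the side where $h't>0$, and $a^T$ is the certificate there.

Expand the identity $\sum_{j\in S}\mu^S_j\,[M_j(a^T)-M_j(a^S)]=0$ in $a^T-a^S=bt+O(t^2)$. This gives

$$F_T-F_S=\langle p,a^T-a^S\rangle=-\tfrac12\mu_0'h'\,t^2+O(t^3).\tag{12}$$

So $F'$ is continuous at $\beta_c$, and $F''$ has a jump of size $\mu_0'h'>0$.

*Case 2: $q_0=\sum_{j\in S}\lambda_jq_j$.* The $\lambda_j$ sum to one. Put $\tau=\min_{\lambda_j>0}\mu_j/\lambda_j>0$, so that
$$p=\tau q_0+\sum_{j\in S}(\mu_j-\tau\lambda_j)q_j.$$
Since $k$ is minimal, exactly one index $i$ attains the minimum. Apply Lemma 4 to $T=(S\setminus\{i\})\cup\{0\}$, which has independent posteriors and positive weights.

Now $\langle q_j,b\rangle=0$ for $j\in S\setminus\{i\}$ and $\langle q_0,b\rangle=-h'$. The derivative of $M_i$ along the branch $T$ is therefore $\langle q_i,b\rangle=-h'/\lambda_i$. So $M_i<0$ on the side where $h't>0$, and $a^T$ is the certificate there. Finally,

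$$F_T-F_S=\langle p,b\rangle t+O(t^2)=-\tau h'\,t+O(t^2).\tag{13}$$

So $F'$ has a jump of size $\tau|h'|>0$.

In both cases, for small $t\ne0$ the contacts are exactly those of the valid branch. Their posteriors are independent and have positive weights, so they determine $p^*_\beta$. ∎

*Proof of Theorem 1.* By Lemma 3, equation (4) holds exactly at the values of $\beta$ that are not regular. At a regular $\beta$, apply Lemma 4 to the set $S$ of all contacts. The weights stay positive nearby, so $F=F_S$ is analytic. If some optimal encoder has $G=\beta$, then Lemma 1 and (7) give a degenerate contact, so $\beta$ is not regular. This proves part 1.

Part 2 follows from part 1 and Theorem 2. Part 3 follows from Lemma 6(1), (7) and Lemma 1. ∎

## G Proof of Theorem 3

### G.1 Upper bounds

The function $F$ is definable in $(P,\beta)$, being a minimum over encoders with $n$ letters. Take an analytic cell decomposition for it, with $\beta$ as the last coordinate. For each $P$, this splits $(0,\infty)$ into a bounded number of points and open intervals, and $F$ is analytic on the intervals. This gives the uniform bound.

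For $P\notin\mathcal E$, each transition gives, for some $k\le n$, a solution of
$$D(\theta_j)=1,\quad\nabla D(\theta_j)=0\quad(0\le j\le k),\qquad\sum_{j=1}^k\mu_jc_xK_x(\theta_j)=p_x\quad(x\in\mathcal X).$$
These are $N=(k+1)m+n$ equations in the $N$ unknowns $(\beta,a,\mu,\theta_0,\dots,\theta_k)$. The solution is nondegenerate. Indeed, the nonsingular Hessians eliminate the $\theta_j$, Lemma 4 eliminates $(a,\mu)$, and the remaining equation $h=0$ has $h'\ne0$.

A Pfaffian chain of order $r$ and degree at most 4 on $\mathbb R^N$ is a list of $r$ analytic functions with the following property. Each partial derivative of the $i$-th function is a polynomial of degree at most 4 in the variables and the first $i$ functions. By Khovanskii's theorem (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004), $N$ polynomial equations of degree at most 4 in the variables and the chain have at most $2^{r(r-1)/2}4^N(8N)^r$ nondegenerate solutions.

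The functions $e^{\theta_{jy}}$, $e^{-\Lambda(\theta_j)}$, $\Lambda(\theta_j)$ and $c_xK_x(\theta_j)$, in this order, form such a chain for our system, with $r=(k+1)(m+n+1)$. Summing over $k\le n$ gives $2^{O(n^2(n+m)^2)}$. ∎

### G.2 The exponential lower bound

Put
$$d_{xi}=\mathrm{KL}(W_x\|W_i),\qquad A_{xi}(\beta)=\frac{p_i}{p_x}e^{-\beta d_{xi}}.$$
Let $\mathcal W$ be a compact set of positive channels with distinct rows. Uniformly over $\mathcal W$, choose $\kappa>0$ and a small radius so that the closed balls $\mathcal B_x$ of that radius, centred at the points where $s(\theta)=W_x$, are disjoint and satisfy:

- $\mathrm{KL}(W_x\|s(\theta))\ge\kappa$ outside the interior of $\mathcal B_x$;
- $\mathrm{KL}(W_i\|s(\theta))\ge\mathrm{KL}(W_x\|s(\theta))+\kappa$ on $\mathcal B_x$, for $i\ne x$.

**Lemma 7.** There is a $\beta_0$ such that the following holds for all $W\in\mathcal W$, $\beta\ge\beta_0$ and $p_1\ge\dots\ge p_n>0$. Every contact lies in the interior of a ball, each ball contains at most one, and the weights that express $p$ through the contact posteriors are unique. Let $p_xu_x$ be the weight in $\mathcal B_x$, taken to be zero if that ball has no contact, and let $E_x=\sum_{i<x}A_{xi}u_i$. Then $u_x$ is continuous in $\beta$, and

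$$u_x+E_x\ge\tfrac34,\qquad\qquad u_x>0\ \Longrightarrow\ u_x+E_x\le\tfrac54.\tag{14}$$

*Proof.* All estimates are for $\beta\to\infty$, uniformly in $p$ and $W$. Evaluating $D\le1$ at the centres gives $c_x\le1$. Hence $D\le ne^{-\kappa\beta}<1$ outside the interiors of the balls.

A contact $\theta\in\mathcal B_x$ has $q(\theta)_i\le e^{-\kappa\beta}$ for $i\ne x$. So $c_x=1+o(1)$ and $s(\theta)=q(\theta)W=W_x+O(e^{-\kappa\beta})$. It follows that $K_i(\theta)=(1+o(1))e^{-\beta d_{ix}}$ for all $i$.

Throughout such a ball, $q(\cdot)_i\le2e^{-\kappa\beta}$ for $i\ne x$. By (6), $\log D$ is strictly concave there, so the contact is unique. The contact posteriors are close to distinct point masses, so they are independent and the weights are unique. Continuity of the weights follows from their uniqueness, compactness of the balls and continuity of the certificate.

The $x$-th coordinate of the decomposition of $p$ now reads
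$$\frac1{c_x}=(1+o(1))\Big(u_x+E_x+\sum_{i>x}A_{xi}u_i\Big).$$
The left side is at least 1, and it is $1+o(1)$ if $u_x>0$. In particular, every $u_i\le2$. For $i>x$ we have $A_{xi}\le e^{-\kappa\beta}$, so the last sum is $o(1)$. This gives (14). ∎

**The distribution.** For small $\delta>0$ and large $N$, put
$$w_x=\frac12+\sum_{j=1}^{x-1}\delta^j,\qquad W_x=\Big(w_x,\frac{1-w_x}{m-1},\dots,\frac{1-w_x}{m-1}\Big),$$
$$\frac{p_r}{p_{r+1}}=\exp\big(3\cdot2^r\delta^{2r}N\big),\qquad\beta_r=2^rN.$$
We claim that, for $\beta\in[\beta_1,\beta_n]$:

- (A1) $A_{x+1,i}<A_{xi}/5$ whenever $i<x<n$;
- (A2) $A_{xr}>4$ whenever $x>r$ and $\beta\le\beta_r$;
- (A3) $A_{xr}<1/(8n)$ whenever $x>r$ and $\beta\ge\beta_{r+1}$.

The number $d_{xr}$ is the binary divergence between $w_x$ and $w_r$. For $x>r$ it equals $(2+o(1))\delta^{2r}$ as $\delta\to0$. Hence
$$\log A_{xr}=N\delta^{2r}\big(3\cdot2^r-2\beta/N+o(1)\big),$$
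where the error term is uniform in $N$ and in $\beta/N\in[2,2^n]$. The bracket is at least $2^r+o(1)$ for $\beta\le\beta_r$, and at most $-2^r+o(1)$ for $\beta\ge\beta_{r+1}$.

The binary divergence has second derivative at least 4 in its first argument. So $d_{x+1,i}-d_{xi}\ge4\delta^x(w_x-w_i)\ge4\delta^{2x-1}$ for $i<x$, and
$$\log\frac{A_{x+1,i}}{A_{xi}}\le N\delta^{2x-1}\big(3\cdot2^x\delta-8\big).$$

Fix a small $\delta$, then a compact neighbourhood $\mathcal W$ of $W$, and then a large $N$. This gives (A1)–(A3) and $\beta_1\ge\beta_0$. The inequalities are strict, so they and $p_1>\dots>p_n$ persist on an open set of distributions. Removing $\mathcal E$ leaves a nonempty open set. Fix any $P$ in it.

**The doubling argument.** Call $\beta$ a *switch* if the set $\{x:u_x>0\}$ is not locally constant at $\beta$. By Lemma 4, a switch is not regular. By Lemma 3 and Theorem 1(2), it is a phase transition.

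Call a closed subinterval of $[\beta_1,\beta_x]$ an *$x$-interval* if $u_x\ge\frac12$ at one endpoint, and $E_j\ge2$ for all $j\ge x$ at the other. We show by downward induction on $x$ that its interior contains at least $2^{n-x+1}-1$ switches.

By (14) and continuity, $u_x$ is positive near the first endpoint and zero near the second. So some interior point $\hat\beta$ lies on the boundary of $\{u_x>0\}$. This point is a switch, and there $u_x=0$ and $E_x\le\frac54$. This settles the case $x=n$.

For $x<n$, (A1) gives, at $\hat\beta$,
$$E_{x+1}=\sum_{i<x}A_{x+1,i}u_i\le\tfrac15E_x\le\tfrac14.$$
Thus $u_{x+1}(\hat\beta)\ge\frac12$ by (14). At both endpoints, $E_j\ge2$ for all $j>x$: at the first by (A2), and at the second by assumption. So $\hat\beta$ cuts the interval into two $(x+1)$-intervals. These give $2(2^{n-x}-1)+1$ switches in total, which completes the induction.

At $\beta_r$, (A3) and $u_i\le2$ give $E_r\le\frac14$, so $u_r\ge\frac12$. Then (A2) gives $E_j\ge2$ for all $j>r$. Hence $[\beta_{x-1},\beta_x]$ is an $x$-interval for each $x=2,\dots,n$. The number of transitions is at least
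$$\sum_{x=2}^n\big(2^{n-x+1}-1\big)=2^n-n-1.\qquad∎$$

### G.3 Many roots of the second-variation equation

Fix $0<w_1<\dots<w_k<1$. Let $X$ be uniform on $\{1,\dots,k\}\times\{+,-\}$, and let
$$W_{i\pm}=\Big(w_i\frac{1\pm\varepsilon}2,\ w_i\frac{1\mp\varepsilon}2,\ 1-w_i\Big),\qquad\beta=\frac b{\varepsilon^2},\quad b\in[1,2/w_1].$$
By symmetry and uniqueness of the certificate, $c_{i+}=c_{i-}=:c_i$. As before, $c_i\le1$. Fix $i$ and use the coordinates $(\xi,t)$ given by
$$s=\Big(w\frac{1+\varepsilon t}2,\ w\frac{1-\varepsilon t}2,\ 1-w\Big),\qquad w=w_i+\varepsilon\xi.$$
The function $D$ is even in $t$.

An optimal encoder has $\sum_j\mu_jK_{i+}(\theta_j)=p_{i+}/c_i\ge1/(2k)$. So it uses a contact with $K_{i+}\ge1/(2k)$. By Pinsker's inequality, this contact lies in a box $|\xi|,|t|\le R$, with $R$ independent of $\varepsilon$ and $b$. On the box, the terms of $D$ from the other pairs are exponentially small, together with their derivatives. Hence $c_i\ge\frac13$ for small $\varepsilon$.

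Put $\alpha=bw_i$. Taylor expansion of the divergences shows that, as $\varepsilon\to0$,
$$\log\frac D{c_i}\ \longrightarrow\ \log2-\frac\alpha2-\frac{b\,\xi^2}{2w_i(1-w_i)}+\log\cosh(\alpha t)-\frac{\alpha t^2}2.$$
The convergence holds on the box with all derivatives, uniformly in $b$. For small $\varepsilon$, the left side is strictly concave in $\xi$, with an interior maximizer. So $g(t)=\max_\xi\log(D/c_i)$ is smooth and even. Up to a constant, it converges in $C^4$ to $\log\cosh(\alpha t)-\alpha t^2/2$.

The number $g''(0)$ is continuous in $b$ by Lemma 2, and it tends to $\alpha^2-\alpha$. It therefore vanishes at some $b_i=1/w_i+o(1)$. At $\alpha=1$, the limit function has its only maximum at $t=0$, with fourth derivative $-2$. Thus, at $b_i$ and for small $\varepsilon$, the first three derivatives of $g$ vanish at 0, the fourth is negative on a fixed neighbourhood of 0, and $g<g(0)$ outside that neighbourhood. The contact in the box must lie at $t=0$. It is degenerate, because $g''(0)=0$ is the Schur complement in its Hessian.

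By (7), the corresponding letter has $\rho(q_z)^{-2}=\beta$. Split this letter into two equally likely copies, which preserves optimality. Let $f(x)$ attain the maximal correlation $\rho(q_z)$. In (3), take $r=f$ on one copy, $r=-f$ on the other, and $r=0$ elsewhere. Then $\mathbb E[r|X]=0$ and the ratio equals $\beta$, so $G=\beta$ by Lemma 1. For small $\varepsilon$, the $k$ values $b_i/\varepsilon^2$ are distinct. ∎
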